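# Time-Optimal Control of Theta Neurons Is Bang-Bang for Four Neurons but Can Chatter for Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common stimulus is often the only means of acting on a population of neurons. Li, Dasanayake, and Ruths showed that the fastest bounded stimulus for spiking two Theta neurons is bang-bang. We determine how far this property extends to uncoupled Theta neurons with distinct baseline currents. For at most four neurons, every time-optimal control between two states is bang-bang with finitely many switchings. For five or more, there are positive currents and a target such that every time-optimal control from a simultaneous spike switches infinitely often and then follows a singular arc. For any number of neurons with fixed currents and endpoints, one of which is a simultaneous spike, the finite bang-bang property holds for almost every amplitude bound. Finally, in sufficiently large ensembles with suitable currents, singular arcs are optimal even between two simultaneous spikes.

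## I. Introduction

A stimulating electrode delivers one signal to many neurons with different intrinsic dynamics, and the amplitude of this signal is limited. It is therefore natural to ask how quickly a bounded input can produce a prescribed phase pattern. If the fastest input is bang-bang, its design reduces to the choice of finitely many switching times. If it has singular arcs or infinitely many switchings, that reduction misses the optimum.

For a single phase oscillator, such as the Theta neuron [2], minimum-power and time-optimal inputs are known [3]–[5]. Li, Dasanayake, and Ruths [1, Prop. 1] proved that the minimum-time control spiking two Theta neurons is bang-bang. Their argument is planar, and they treated larger ensembles numerically. Related work concerns weakly forced ensembles [6], integrate-and-fire neurons [7], and parametric oscillators with a common frequency [8]. In general systems, optimal controls may chatter, that is, switch infinitely often in finite time [9], [10]; a quantum example with an integral cost appears in [11]. For generic single-input systems, time-optimal controls are smooth outside a countable set [12], but this does not decide the question for a given model. We know of no bang-bang theorem or counterexample for three or more Theta neurons.

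In this paper, we show that four is the largest ensemble size for which the bang-bang property holds without exception. Section II relates the ensemble to Hill's equation and analyzes the switching function. Section III proves that there are finitely many switchings for at most four neurons (Theorem 1). It proves the same for any number of neurons and almost every amplitude bound, provided that one endpoint is a simultaneous spike (Theorem 2). Section IV constructs chattering optimal controls for five or more neurons (Theorem 3), and singular optimal controls between two simultaneous spikes for sufficiently many neurons (Theorem 4).

## II. Extremals of Theta Neuron Ensembles

### A. Phase Model

Consider the system $\dot\Theta=f(\Theta)+Z(\Theta)u$ on $\mathbb R^n$ given by

$$\dot\theta_i=1+\cos\theta_i+(I_i+u)(1-\cos\theta_i),\qquad i=1,\dots,n,\tag{1}$$

where the currents $I_i\in\mathbb R$ are distinct. A point of $2\pi\mathbb Z^n$ is called a *spike state*. Admissible controls are measurable and satisfy $|u|\le M$. We seek to steer $\Theta_0$ to $\Theta_d\ne\Theta_0$ in minimum time. Weak-* convergence of admissible controls implies uniform convergence of trajectories, so an optimal control exists whenever $\Theta_d$ is reachable. We call a control *bang-bang* if, up to a null set, it takes the values $\pm M$ and has finitely many switchings. The letter $C$ denotes positive constants.

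The system has two symmetries. *Reversal* replaces $(\Theta(t),u(t))$ by $(2\pi m-\Theta(T-t),u(T-t))$, where $m\in\mathbb Z^n$. For the second, observe that (1) is the equation for the polar angle of $(\dot y_i,y_i)=\varrho_i(\cos\frac{\theta_i}2,\sin\frac{\theta_i}2)$, where

$$\ddot y_i+(I_i+u)y_i=0.\tag{2}$$

*Scaling* time in (2) multiplies $M$ and all currents by a common positive factor and preserves spike states.

The solutions of the adjoint equation of (1) are $\lambda_i=c_i\varrho_i^2/2$, with constants $c_i$. Define the following functions of $(\Theta,\lambda)$:

$$P_k=\sum_i c_iI_i^ky_i^2,\quad Q_k=\sum_i c_iI_i^ky_i\dot y_i,\quad R_k=\sum_i c_iI_i^k\dot y_i^2,\quad S_k=R_k-P_{k+1}.$$

By (2),

$$\dot P_k=2Q_k,\qquad \dot Q_k=S_k-uP_k,\qquad \dot S_k=-4Q_{k+1}-2uQ_k.\tag{3}$$

The switching function and the Hamiltonian are

$$\phi=\langle\lambda,Z\rangle=P_0,\qquad H=\langle\lambda,f+Zu\rangle=S_0+2P_1+u\phi.$$

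An *extremal* is a trajectory with a costate $\lambda\neq0$ such that $u=M\operatorname{sgn}\phi$ wherever $\phi\ne0$. By (3), $H$ is constant along it. A *singular arc* is an interval on which $\phi\equiv0$.

### B. Zeros of the Switching Function

**Definition 1.** A point $(\Theta,\lambda)$ is *degenerate of index $r\ge1$* if $P_k=S_k=0$ for $k<r$, $Q_k=0$ for $k\le r$, and $P_r\ne0$. Its *singular value* is $a=S_r/P_r$.

At such a point $H=2P_1$, so the index is one exactly when $H\neq0$.

**Lemma 1.** *Let $u$ be bounded and $\lambda\ne0$.*

*(a) Every non-isolated zero of $\phi$ is degenerate, and its index satisfies $n\ge2r+1$.*

*(b) On a singular arc the index is constant, and $u=S_r/P_r$ is analytic and nonconstant. Conversely, this feedback generates a singular arc through any degenerate point, if the amplitude bound is ignored.*

*Proof.* (a) Let $\tau=t-t_0$. Suppose that $P_k,Q_k,S_k$ vanish at $t_0$ and $Q_{k+1}=\gamma\tau^j+O(\tau^{j+1})$. Gronwall's inequality and integration of (3) give

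$$Q_k=-\frac{4\gamma\,\tau^{j+2}}{(j+1)(j+2)}+O(\tau^{j+3}).\tag{4}$$

At a zero $t_0$ of $\phi$, consider the first nonzero entry of the list

$$Q_0,P_0,S_0,\;Q_1,P_1,S_1,\;\dots$$

It exists by the Vandermonde determinant. If it is $Q_k$ or $S_k$, then (4) shows that the zero has order $2k+1$ or $2k+2$, respectively, and is isolated. At a non-isolated zero it is therefore some $P_r$ with $r\geq1$.

At this point, let

$$U=\sum_i\frac{c_iy_i^2}{\mu-I_i},\qquad V=\sum_i\frac{c_iy_i\dot y_i}{\mu-I_i},\qquad W=\sum_i\frac{c_i\dot y_i^2}{\mu-I_i}.$$

As $\mu\to\infty$, we have $U\sim P_r\mu^{-r-1}$, $V=O(\mu^{-r-2})$, and $W\sim P_r\mu^{-r}$. Hence $UW-V^2\sim P_r^2\mu^{-2r-1}$. The double poles of $UW-V^2$ cancel, so its denominator has degree at most $n$. Thus $n\ge2r+1$.

(b) If $P_k\equiv0$, then (3) gives $Q_k\equiv S_k\equiv Q_{k+1}\equiv0$, so $P_{k+1}$ is constant. For the first nonzero constant $P_r$, the equation $\dot Q_r=0$ gives $u=S_r/P_r$. This feedback makes (2) an analytic system. Conversely, it keeps $Q_r=0$, and the quantities of lower index then remain zero by (3).

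If $u$ were constant, $Q_k\equiv0$ would imply $Q_{k+1}\equiv0$, so every $c_iy_i\dot y_i$ would vanish. Each $y_i$ with $c_i\neq0$ would be constant, with $I_i=-u$. There is at most one such $i$, which contradicts $\phi\equiv0$. ∎

Two consequences of (4) will be needed. If $\Theta(0)=0$ and $R_0(0)=0$, then for every admissible control

$$\phi=-\tfrac13R_1(0)t^4+O(t^5).\tag{5}$$

At a degenerate point of index two, for every constant admissible control $u$,

$$\phi=\tfrac2{45}P_2\,(a-u)\tau^6+O(\tau^7).\tag{6}$$

The remainders are uniform for bounded costates and currents.

**Remark 1.** The recurrence (3) is a form of the classical recursion for the Korteweg–de Vries hierarchy [14]. Valeev [13] uses it to prove that linear dependence of the $y_i^2$ forces an analytic potential and is impossible under a Dirichlet condition. On a singular arc, $U\prod_i(\mu-I_i)$ is a polynomial in $\mu$ that solves $\dddot F+4(\mu+u)\dot F+2\dot uF=0$. Singular controls are thus, up to sign, finite-gap potentials.

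**Lemma 2.** *Along an extremal with $H>0$ on a compact interval, the set $\{\phi\ne0\}$ has finitely many components.*

*Proof.* See Appendix A. ∎

## III. Bang-Bang Control of Neuron Ensembles

Fix a time-optimal control $\bar u$ with final time $T$. Let $\mathcal E(\nu,u)$ be the state at time $T$ of $\dot\Theta=\nu(f+Zu)$, $\Theta(0)=\Theta_0$. This corresponds to a transfer of duration $\nu T$. The map $\mathcal E$ is smooth on $\mathbb R\times L^\infty$, and its derivative at $(1,\bar u)$ satisfies

$$\langle\lambda(T),D\mathcal E(\alpha,v)\rangle=\int_0^T(\alpha H+\phi v)\,dt.\tag{7}$$

### A. Exclusion of Singular Arcs

The next argument combines exact penalization [16] with a variation of the type used for the generalized Legendre–Clebsch condition [15]. It does not require the costate to be unique.

**Lemma 3.** *Suppose that, for some $K>0$,*

$$(\nu-1)T+K|\mathcal E(\nu,u)-\Theta_d|\ge0\tag{8}$$

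*for all $(\nu,u)$ near $(1,\bar u)$ with $|u|\le M$. Then $\bar u$ is bang-bang.*

*Proof.* Let $\Lambda$ be the set of costates that make $\bar u$ extremal with $H=1$ and $|\lambda(T)|\le K$. Let $v\in L^\infty$ be zero or supported in an interval on which $\operatorname{ess\,sup}|\bar u|<M$, and suppose that $D\mathcal E(0,v)=0$. Write $\mathcal E(1,\bar u+\epsilon v)=\Theta_d+\epsilon^2Y+o(\epsilon^2)$.

For $\alpha\in\mathbb R$, $\beta,\gamma\ge0$, and admissible $u$, apply (8) to

$$\big(1+\epsilon^2\alpha,\ \bar u+\epsilon\sqrt\gamma\,v+\epsilon^2\beta(u-\bar u)\big).$$

This shows that the convex cone of vectors $(\alpha T,\,D\mathcal E(\alpha,\beta(u-\bar u))+\gamma Y)$ misses the open cone $\{(x_0,x):x_0+K|x|<0\}$. Separating the cones and using (7), we obtain

$$\langle\lambda(T),Y\rangle\le0\quad\text{for some }\lambda\in\Lambda.\tag{9}$$

In particular, $\Lambda\neq\emptyset$.

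Suppose that $\bar u$ is not bang-bang. By Lemma 2 it has a singular arc. By Lemma 1(b), this arc contains a compact interval $J$ on which $|\bar u|<M$ and no $y_i$ vanishes. Every $\lambda\in\Lambda$ has $\phi=0$ and $R_0=P_1=\frac12$ on $J$.

On $J$, the coordinates $x_i=-\dot y_i/y_i$ satisfy $\dot x_i=x_i^2+I_i+u$, and the costate becomes $p_i=c_iy_i^2$. Take $v=\dddot\omega$ with $\omega\in C_c^\infty(\operatorname{int}J)$. Integration by parts gives the first variation of $x_i$ as

$$X_i=y_i^{-2}\int^ty_i^2v=\ddot\omega+2x_i\dot\omega+O(\|\omega\|_\infty).$$

The condition $D\mathcal E(0,v)=0$ imposes $n$ linear constraints on $\omega$. Under these constraints, the second variation of the Riccati equations gives $\langle\lambda(T),Y\rangle=\int_J\sum_ip_iX_i^2$. Since $\sum p_i=\sum p_iX_i=0$, we have

$$\sum_ip_iX_i^2=\sum_ip_i(X_i-\ddot\omega)^2=4R_0\dot\omega^2+O\big(\|\omega\|_\infty|\dot\omega|+\|\omega\|_\infty^2\big).$$

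Consequently $\langle\lambda(T),Y\rangle\ge\|\dot\omega\|_2^2-C\|\omega\|_\infty^2$, uniformly on $\Lambda$. The embedding $H^1(J)\subset C(J)$ is compact, so the right side is positive for some $\omega$ satisfying the constraints. This contradicts (9). ∎

### B. At Most Four Neurons

**Theorem 1.** *Let $n\le4$. For all distinct currents, all $M>0$, and all endpoints, every time-optimal control of (1) is bang-bang.*

*Proof.* Consider the convex cone of vectors $D\mathcal E(\alpha,\beta(u-\bar u))$, where $\alpha\in\mathbb R$, $\beta\ge0$, and $|u|\le M$. If it is not $\mathbb R^n$, a supporting functional and (7) make $\bar u$ extremal with $H=0$. A non-isolated zero of $\phi$ would have index at least two, which requires $n\ge5$ by Lemma 1. Hence $\phi$ has finitely many zeros.

Otherwise we use Robinson's theorem [17]. If $F$ is a $C^1$ map from a Banach space to $\mathbb R^n$, $\mathcal C$ is closed and convex, $x_0\in\mathcal C$, and $0\in\operatorname{int}DF(x_0)(\mathcal C-x_0)$, then

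$$\operatorname{dist}\big(x,\mathcal C\cap F^{-1}(F(x_0))\big)\le C|F(x)-F(x_0)|$$

for $x\in\mathcal C$ near $x_0$. Thus every nearby admissible $(\nu,u)$ can be corrected to an admissible $(\nu',u')$ that reaches $\Theta_d$, with $|\nu'-\nu|\le C|\mathcal E(\nu,u)-\Theta_d|$. Optimality gives $\nu'\ge1$. Hence (8) holds and Lemma 3 applies. ∎

### C. Any Number of Neurons

**Theorem 2.** *Fix $n$, distinct currents, and two endpoints, at least one of which is a spike state. For almost every $M>0$, every time-optimal control of (1) is bang-bang.*

*Proof.* The minimum time $T^*(M)$ is nonincreasing. At almost every $M$ where it is finite, it is differentiable, so $T^*(M+\epsilon)\ge T^*(M)-C\epsilon$ for small $\epsilon\geq0$. Fix such an $M$.

All $P_k$ vanish at a spike state. By Lemma 1, no nonzero costate has $\phi\equiv0$ on $[0,T]$, so $v\mapsto D\mathcal E(0,v)$ is onto. For $(\nu,u)$ near $(1,\bar u)$, put $e=|\mathcal E(\nu,u)-\Theta_d|$. The implicit function theorem gives $u'$ with $\mathcal E(\nu,u')=\Theta_d$ and $\|u'-u\|_\infty\le Ce$. If $|u|\le M$, then $\nu T\ge T^*(M+Ce)\ge T-Ke$. This is (8). ∎

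## IV. Singular and Chattering Controls

Degenerate points of index two first become possible for five neurons. We now show that globally time-optimal trajectories can pass through them.

### A. A Normal Form

Write $f=A+B$, and define $D$, by

$$A_i=1+\cos\theta_i,\qquad B_i=I_i(1-\cos\theta_i),\qquad D_i=\sin\theta_i.$$

The pairings of $\lambda$ with $Z,D,B,A$ are $P_0,Q_0,P_1,R_0$. Direct computation gives

$$[Z,A]=-2D,\quad[D,A]=-A,\quad[D,Z]=Z,\quad[D,B]=B,\quad[Z,B]=0,\tag{10}$$

as well as $\langle\lambda,[B,A]\rangle=-2Q_1$ and $\langle\lambda,[B,[B,A]]\rangle=2P_2$.

**Definition 2.** A degenerate point of index two is *regular* if $P_2<0$, $|a|<M$, and $Z,D,B,A$ are linearly independent there.

The next lemma adapts the mechanism behind the abnormal minimizers of Montgomery [18] and of Liu and Sussmann [19].

**Lemma 4.** *Near a regular point $(\Theta_*,\lambda_*)$ there are coordinates $(s,q,\xi)\in\mathbb R\times\mathbb R^{n-4}\times\mathbb R^3$ and a function $z(s,q)$, all vanishing at $\Theta_*$, with the following properties. The velocities $\dot s>0$ and $\dot q$ do not depend on $u$. With $'=d/ds$,*

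$$z'=\xi_1^2,\qquad\xi_1'=\xi_2,\qquad\xi_2'=\xi_3,\qquad\xi_3'=F+Gu,\qquad MG-|F|\ge C^{-1}.\tag{11}$$

*The singular arc through the point satisfies $\xi=0$ and $\lambda=-dz$.*

*The chart continues smoothly to nearby currents, preserving (11). Its size can be kept fixed when the currents and the regular point vary slightly.*

*Proof.* By (10), the distributions spanned by $Z,D,B$ and by $Z,D$ are involutive. Choose first integrals $(s,q)$ of the former with $As>0$, and a further first integral $w$ of the latter with $Bw\ne0$. By (10), $g=Aq/As$ is annihilated by $Z$ and $D$. Hence $q'=g(s,q,w)$.

Write $\lambda_*=-(p_0\,ds+p_*\cdot dq)$. Apply $A$, $BA$, and $B^2A$ to the function $p_0s+p_*\cdot q$. At $\Theta_*$ the results are $-R_0=0$, $2Q_1=0$, and $-2P_2>0$. Therefore

$$p_0+p_*\cdot g=0,\qquad p_*\cdot g_w=0,\qquad p_*\cdot g_{ww}>0.$$

The local minimum $h(s,q,p)=\min_wp\cdot g$ is thus smooth. Solve $z_s+h(s,q,z_q)=0$ with $z(0,q)=p_*\cdot q$ by characteristics. As a function of $w$, the derivative $z'=z_s+z_q\cdot g$ has the nondegenerate minimum zero. Hence $z'=\xi_1^2$ for a smooth function $\xi_1(s,q,w)$ with $B\xi_1\ne0$.

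Put $\xi_2=f\xi_1/As$ and $\xi_3=f\xi_2/As$. By (10),

$$Z\xi_2=0,\qquad D\xi_2=2B\xi_1/As\ne0,\qquad Z\xi_3=-2D\xi_2/As\ne0.$$

Thus $(s,q,\xi)$ are coordinates and the differential equations in (11) hold. Choose the sign of $\xi_1$ so that $G>0$.

Along the singular arc, the costate keeps the form $-(p_0\,ds+p\cdot dq)$, with $p_0+p\cdot g=p\cdot g_w=0$. The adjoint equation gives $p'=-p\cdot g_q$. The arc is therefore a characteristic, so $\lambda=-dz$ and $\xi=0$ along it. In particular, $F+Ga=0$ at $\Theta_*$, which gives the inequality in (11). Every step of the construction depends smoothly on parameters. ∎

### B. Entry from a Spike State

Call a regular point an *entry point* if $u\equiv M$ reaches it from $\Theta=0$ at a time $t_*$, with $\phi>0$ on $(0,t_*)$. Under this control, each $S_k+2P_{k+1}+MP_k$ is conserved. Hence $R_0(0)=0$ and $R_1(0)=2P_2(t_*)<0$.

Entry points can be read off from trigonometric sums. For $u\equiv M$ we have $y_i=\sin\kappa_it$, where $\kappa_i^2=I_i+M$. Suppose that $\phi=\sum c_i\sin^2\kappa_it$ has leading terms $\alpha t^4$ at $0$ and $\beta(t-t_*)^6$ at $t_*$, with $\alpha,\beta>0$. The conserved quantities and the orders found in the proof of Lemma 1 show that the point at $t_*$ is degenerate of index two. By (5) and (6),

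$$P_2=-3\alpha/2,\qquad a=M-15\beta/\alpha.\tag{12}$$

Given an entry point, choose small numbers $\delta>0$, $\eta>0$, and $\ell\ge0$, in that order. Let $\mathcal A$ be the set of admissible pairs $(u,T)$, starting from $\Theta=0$, such that

$$|T-t_*|\le\delta,\qquad\int_0^T(M-u)\,dt\le\eta,\qquad s(\Theta(T))=\ell.$$

Their trajectories lie in the chart during $[t_*-\delta,T]$.

**Lemma 5.** *(a) For all currents sufficiently near the given ones, $z(\Theta(T))$ attains its minimum on $\mathcal A$. Every minimizer has a costate with $\phi>0$ on $(0,t_*-\delta]$, and $u=M$ there. If the integral constraint is inactive, the minimizer is an extremal with $H=0$.*

*(b) For the given currents the minimum is zero. It is attained only by $u=M$ on $[0,t_*]$, followed by the singular arc.*

*Proof.* (a) The set $\mathcal A$ is nonempty and weak-* compact. As $\eta$, $\ell$, and the perturbation of the currents tend to zero, its trajectories converge to that of $u\equiv M$, and $T\to t_*$. The constraint on $T$ is therefore inactive.

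The maximum principle gives multipliers $\lambda_0,\nu\ge0$ and $\mu$, not all zero, with $\lambda(T)=-\lambda_0dz+\mu\,ds$. The control maximizes $\langle\lambda,f+Zu\rangle-\nu(M-u)$, and the maximum is zero. Moreover, $\nu=0$ if the integral constraint is inactive.

Since $\phi(0)=\phi(T)=0$, we obtain $R_0(0)=0$ and $\mu=\lambda_0\xi_1(T)^2$. If $\lambda_0=0$, then $\lambda=0$ and $\nu>0$, so $u\equiv M$ and the constraint is inactive, a contradiction. We may thus take $\lambda_0=1$, and $\lambda(T)$ is close to $\lambda_*$. Continuous dependence and (5) give $\phi>0$ on $(0,t_*-\delta]$. There $\phi+\nu>0$, so $u=M$.

(b) Let bars denote the trajectory of $u\equiv M$. A minimizer agrees with it at time $t_*-\delta$, where $s=s_0<0$. The difference $(\bar q-q,\bar\xi-\xi)$ solves a linear system with bounded coefficients, forced by $G(M-u)$ in the equation for $\xi_3$. By the chain structure of (11),

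$$\bar\xi_1(s)-\xi_1(s)=\int_{s_0}^s\tfrac12(s-\sigma)^2(1+O(\delta))\,G\,(M-u)\,d\sigma\ge0.$$

Also $\bar\xi_1<0$ on $[s_0,0)$, because $\bar\xi(0)=0$ and $\bar\xi_1'''>0$. Hence

$$z(\Theta(T))=\int_{s_0}^0(\xi_1^2-\bar\xi_1^2)\,ds+\int_0^\ell\xi_1^2\,ds\ge0.$$

Equality forces $u=M$ for $s<0$, and $\xi=0$ with $u=-F/G$ afterwards. This control belongs to $\mathcal A$ when $\ell$ is small. ∎

### C. Chattering with Five Neurons

**Lemma 6.** *Let $n=5$, $M=15/4$, and $m=(2,5,7,9,12)$. There are vectors $\kappa$ arbitrarily near $m$ that admit an entry point with $t_*=\pi/2$. On the other hand, for almost every $\kappa$ near $m$, the trajectory of $u\equiv M$ carries no degenerate point of index two at times near $\pi/2$.*

*Proof.* For $\kappa=m$, take

$$\begin{aligned}\phi&=144\sin^22t-60\sin^25t+105\sin^27t-45\sin^29t-4\sin^212t\\&=16\sin^42t\,\cos^2t\;L(2\cos2t),\end{aligned}$$

where $L(X)=4X^7-8X^6+45X^4-66X^3-18X^2+36X+18$. To see that $L>0$ on $[-2,2]$, write

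$$4L=4(X^3+8)(2X^2-2X-1)^2+(6X^2-X-6)^2+(4+4X-X^2).$$

The last term is positive on $[-\frac45,2]$ and is at least $-8$ on $[-2,2]$. The first term exceeds $8$ on $[-\frac32,-\frac45]$, and the second does so on $[-2,-\frac32]$.

Since $L(2)=210$ and $L(-2)=98$, (12) gives $a=M-7\in(-M,M)$. Only the independence of $Z,D,B,A$ is missing, because $D=0$ at this point.

Let $\mathcal K$ be the set of $\kappa$ near $m$ for which some nonzero sum $\sum c_i\sin^2\kappa_it$, with $\sum c_i\kappa_i^2=0$, vanishes to order six at $\pi/2$. At $\kappa=m$, this linear condition and the three conditions on even derivatives read

$$\sum_{\rm odd}c_i=0,\qquad\sum_{\rm odd}c_im_i^2=\sum_{\rm even}c_im_i^2=0,\qquad\sum_{\rm odd}c_im_i^4=\sum_{\rm even}c_im_i^4,$$

where parity refers to $m_i$. They have rank four, so they determine a smooth vector $c(\kappa)$ up to scale.

In the local coordinates $e_i=\kappa_i\sin\pi\kappa_i$, the remaining conditions are $\sum c_i(\kappa)\kappa_i^{2j}e_i=0$ for $j=0,1,2$. By the Vandermonde determinant, they can be solved for $e_2,e_3,e_4$. Thus $\mathcal K$ is a surface parametrized by $(e_1,e_5)$.

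Set $e_5=0$ and let $e_1\to0$. Then $Z$ and $B$ tend to independent vectors supported on the indices $2,3,4$. Since $D_i=e_i/\varrho_i^2$, the vectors $A$ and $D/e_1$ have limits whose components with indices $(1,5)$ have signs $(+,+)$ and $(+,0)$. The four fields are therefore independent for small $e_1\neq0$. Positivity of $\phi$ persists by (5) and (6), so we have an entry point.

Finally, a degenerate point of index two at time $t$ requires $(2t/\pi)\kappa\in\mathcal K$. Such $\kappa$ form a set of dimension at most three in $\mathbb R^5$. ∎

**Theorem 3.** *For every $n\ge5$ and $M>0$, there are distinct positive currents and a target, reachable from $\Theta_0=0$, with the following property. For every time-optimal control there is $t_1\in(0,T)$ such that $u=\pm M$ on $[0,t_1)$, with infinitely many switchings accumulating only at $t_1$, and $|u|<M$ on $(t_1,T)$.*

*Proof.* By scaling, take $M=15/4$. First let $n=5$. Fix an entry point from Lemma 6; its currents $I$ are positive. Fix $\delta,\eta$, and $\ell>0$ as in Lemma 5. Take currents $I'$ near $I$ and outside the null set of Lemma 6, and consider any minimizer on $\mathcal A$.

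As $I'\to I$, these minimizers converge to the control of Lemma 5(b). Indeed, that control, slightly prolonged or shortened, gives competitors with $z\to0$, and it is the only possible limit with $z\le0$. Thus the integral constraint is inactive, and $\xi\to0$ uniformly on $0\le s\le\ell$. Since $\ell$ is small compared with $\eta$, any admissible modification after time $t_*-o(1)$ remains in $\mathcal A$.

*Arrival at the singular arc.* We use the scaling familiar from Fuller's problem [10]. Put

$$\rho(s)=\max\big(|\xi_1|^{1/3},|\xi_2|^{1/2},|\xi_3|\big),\qquad \mathcal J(s)=\int_s^\ell\xi_1^2.$$

For $0\le s\le\ell/2$,

$$\mathcal J(s)\le C\rho(s)^7,\qquad \mathcal J(s)-\mathcal J(s+\rho(s))\ge C^{-1}\rho(s)^7.$$

For the first bound, (11) allows any sufficiently small $\xi_1'''$. We can therefore steer $\xi$ to zero within length $C\rho$, with $|\xi_1|\le C\rho^3$, and keep it there. For the second, the functions $\sigma\mapsto\rho^{-3}\xi_1(s+\rho\sigma)$ have bounded third derivatives and normalized initial data. They lie in a compact subset of $C^2[0,1]$ that excludes zero.

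Define $s_0=0$ and $s_{j+1}=s_j+\rho(s_j)$. The two bounds show that $\mathcal J(s_j)$ and $\rho(s_j)$ decay geometrically, with $\sum\rho(s_j)\le C\rho(0)<\ell/2$. Hence $\mathcal J(\ell/2)=0$.

Let $t_1\geq t_*-\delta$ be the first time at which $\xi=0$. Then $t_1\ge t_*-o(1)$, so minimality gives $\xi=0$ on $[t_1,T]$. There $|u|<M$ and $\phi=0$.

*Switchings before $t_1$.* A non-isolated zero of $\phi$ in $[t_*-\delta,t_1)$ would have index two. Along the singular arc through it, $\lambda$ annihilates $Z,D,B,A$. Since $n=5$, it is a nonzero multiple of $dz-\xi_1^2ds$. The condition $Q_1=0$ then reads $\partial_w\xi_1^2=0$. Thus $\xi_1$, and hence $\xi$, vanishes on that arc, contrary to the choice of $t_1$. Switchings can therefore accumulate only at $t_1$.

Suppose that there are finitely many. Then $u$ is constant just before $t_1$. By (6), the switching function of this constant control has no zero on $[t_1-2\delta,t_1)$, provided that $\delta$ was chosen small. The last arc thus extends back to $t_*-\delta$, and Lemma 5(a) gives $u\equiv M$ on $[0,t_1]$. This contradicts the choice of $I'$.

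*Global time optimality.* The control $u\equiv M$ is the only one that reaches $\Theta_*$ by time $t_*$, as comparison for a single neuron shows. By weak-* compactness, there is $\epsilon_1>0$, depending on $\delta$ and $\eta$, such that the conditions

$$|I'-I|<\epsilon_1,\qquad T<t_*+\epsilon_1,\qquad|\Theta(T)-\Theta_*|<\epsilon_1$$

imply $|T-t_*|\le\delta$ and $\int_0^T(M-u)\le\eta$. Our minimizers satisfy these conditions when $\ell$, and then $|I'-I|$, are small.

Let $\Theta_d$ be the endpoint of one minimizer. Every control that reaches $\Theta_d$ no later belongs to $\mathcal A$ and has the same final value of $z$. It is therefore a minimizer and has the asserted form.

For $n>5$, add neurons with new positive currents, and assign them the final phases produced by one optimal control. Every optimal control for the enlarged ensemble is optimal for the original five. ∎

**Remark 2.** Reversal gives examples in which the target is a simultaneous spike and the chattering follows the singular arc.

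### D. Singular Controls Between Spike States

We return to the endpoints considered in [1], where both are spike states. By Sturm's oscillation theorem, the conditions $\theta_j(0)=0$ and $\theta_j(T)=2\pi j$ mean that $I_j$ is the $j$th Dirichlet eigenvalue of $-d^2/dt^2-u$ on $[0,T]$. We use two standard facts [20, Ch. 2]. These eigenvalues satisfy

$$I_j=(\pi j/T)^2-\frac1T\int_0^Tu\,dt+o(1).\tag{13}$$

They also determine $y(T)$ as an entire function of the spectral parameter, where $y(0)=0$ and $\dot y(0)=1$.

**Lemma 7.** *Let $\epsilon$ be sufficiently small, and let $0\le\bar V\le1$ be supported in $J=[\pi/4,\pi/4+\epsilon]$. If a bounded potential $V\ge0$ has the same Dirichlet spectrum on $[0,\pi]$ as $\bar V$, then $V=\bar V$ or $V=\bar V(\pi-\cdot)$.*

*Proof.* See Appendix B. ∎

**Theorem 4.** *For every $M>0$ there are currents $0<I_1<I_2<\cdots$ and an integer $N$ with the following property. For every $n\ge N$, exactly two time-optimal controls steer the first $n$ neurons from $0$ to $(2\pi,4\pi,\dots,2n\pi)$. They are reversals of each other, and each has a singular arc on which $|u|<M$.*

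*Proof.* By scaling, take $M=\frac12$.

*An extremal for ten neurons.* Put $t_*=\pi/4$, $\gamma=1/479$, and

$$\phi_0=\sin^4t\,\cos^62t\,(\gamma+\cos^22t)=\sum_{j=1}^{10}c_j\sin^2jt.$$

The expansion exists because the functions $\sin^2jt$ form a basis of the polynomials in $\sin^2t$ of degree at most ten without constant term. By (12), $a=M-240\gamma/(1+\gamma)=0$. The components $j=4,2,6,1$, taken in this order, show that $A,Z,B,D$ are independent at $t_*$. Thus we have an entry point.

The conditions $\sum c_j\kappa_j^2=0$ and vanishing to order six at $t_*$ have rank seven at $\kappa=(1,\dots,10)$, by Hermite interpolation. Hence $c$ and the entry point continue smoothly to all nearby $\kappa$. Let $\bar u$ follow the singular feedback on $J=[t_*,t_*+\epsilon]$ and equal $M$ elsewhere in $[0,\pi]$. At $\epsilon=0$, the matrix $\partial\Theta(\pi)/\partial\kappa$ is diagonal and positive. We may therefore choose $\kappa_j=j+O(\epsilon)$ so that $\theta_j(\pi)=2\pi j$.

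We claim that $\phi>0$ on $(t_*+\epsilon,\pi)$ for small $\epsilon>0$. By (5), (6), and continuity, only the zero of $\phi_0$ at $3\pi/4$ needs attention. Integrating $\frac d{dt}(\dot y_j^2+\kappa_j^2y_j^2)=2(M-\bar u)y_j\dot y_j$ over $J$ gives, for $t$ near $t_*$,

$$\phi(\pi-t)=\sum_jc_j(\kappa)\sin^2\kappa_jt+M\epsilon\sum_jc_j\frac{\sin2jt_*}{j}\sin^2jt+O(\epsilon^2).$$

The first sum is nonnegative near $t_*$ by (6). At $t=t_*$, the second equals

$$\int_{\pi/4}^{\pi/2}\phi_0\,dt-\int_0^{\pi/4}\phi_0\,dt.$$

This is positive because $\phi_0(\pi/2-t)=\cot^4t\;\phi_0(t)$, and the claim follows. Fix $\epsilon$ so small that, in addition, Lemma 7 applies and the singular arc lies in one chart of Lemma 4.

*Local uniqueness.* Let $(u,T)$ steer the ten neurons to the same target and be sufficiently close to $(\bar u,\pi)$, with controls compared in the weak-* topology. Lemma 5(b), with $\ell=0$, gives $z\ge0$ where the trajectory crosses $s=0$.

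By the claim, the end of the singular arc, where $s=s_1$, is an entry point for the reversed trajectory. After reversal, the functions $s_1-s$, $-z$, and $(-\xi_1,\xi_2,-\xi_3)$ have the properties in Lemma 4. Lemma 5(b) therefore gives $z\le0$ at $s=s_1$. Since $z'=\xi_1^2$, equality holds throughout. It follows that $(u,T)=(\bar u,\pi)$.

*Global uniqueness.* For every $j$, let $I_j$ be the $j$th Dirichlet eigenvalue of $-d^2/dt^2-\bar u$ on $[0,\pi]$. This agrees with the ten positive currents already chosen. Both $\bar u$ and its reversal reach the target at time $\pi$ for every $n$.

Suppose that, for infinitely many $n$, some other control $u_n$ reaches it at a time $T_n\le\pi$. A weak-* limit $(u,T)$ has all the eigenvalues $I_j$, so $T=\pi$ by (13). Lemma 7, applied to $M-u$ and $M-\bar u$, shows that $u$ is $\bar u$ or its reversal. This contradicts local uniqueness. ∎

## V. Conclusion

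Time-optimal controls for uncoupled Theta neurons with distinct currents are always bang-bang if and only if the ensemble has at most four members. The threshold comes from the inequality $n\ge2r+1$: singular arcs of index one are removed by a second variation, while those of index two require five neurons and can be optimal. For fixed currents and endpoints, one of which is a spike state, failure is confined to a null set of amplitude bounds.

The integer $N$ in Theorem 4 is obtained by compactness and is not explicit. We have not determined the smallest ensemble for which the bang-bang property fails between two spike states.

## Appendix A: Proof of Lemma 2

Suppose that components of $\{\phi\ne0\}$ accumulate. After translation and reversal, they accumulate at $t=0$ from the right. By Lemma 1 this point has index one, with $P_1(0)=H/2>0$. All times below are small and positive.

Put $\chi=2H-4P_1$. By (3),

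$$\ddot\phi+4u\phi=\chi,\qquad\ddot\chi=8(uP_1-S_1),$$

and $\phi,\dot\phi,\chi,\dot\chi$ vanish at $0$. The function $E=\phi\ddot\chi-\dot\phi\dot\chi+\chi^2/2$ is Lipschitz because $u\phi=M|\phi|$. Differentiation gives

$$E(t)=32\int_0^tQ_2\phi.\tag{14}$$

Let $\ddot h+4uh=0$, with $h(0)=1$ and $\dot h(0)=0$, and put $\zeta=\phi/h$. Then

$$\frac d{dt}(h^2\dot\zeta)=h\chi.\tag{15}$$

Let $a$ be the singular value at $0$.

*Case $|a|>M$.* Here $\ddot\chi$ has a fixed sign. By (15), $\phi$ has no small positive zeros, a contradiction.

*Case $|a|<M$.* Here $\phi\ddot\chi\ge C^{-1}|\phi|$. Let $\tau$ maximize $|\phi|$ between $0$ and a small zero of $\phi$. Then (14) gives $C^{-1}|\phi(\tau)|\le E(\tau)\le C\tau|\phi(\tau)|$, a contradiction.

*Case $|a|=M$.* Multiply $\phi$ and $\chi$ by $\sigma=\operatorname{sgn}a$, and set $g=8(MP_1-\sigma S_1)$ and $w=32\sigma Q_2$. Then

$$\dot E=w\phi,\qquad g(0)=0,\qquad\dot g=w+O(|\dot\chi|).$$

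Moreover, $\ddot\chi\le g$, with equality where $\phi>0$, and $\ddot\chi\le-C^{-1}$ where $\phi<0$. Applying the preceding argument at a negative minimum of $\phi$ shows that

$$\max_{[0,t]}|\phi|=\max_{[0,t]}\phi\quad\text{whenever }\phi(t)\ge0.\tag{16}$$

*Step 1: Comparison with the singular arc.* Let $m(t)=\max_{[0,t]}|\dot\chi|$ and $\beta=Q_1/P_1=O(m)$. Since $\dot\beta=S_1/P_1-u-2\beta^2$, the variables $(y_i,\dot y_i-\beta y_i)$ solve (2) with the singular feedback, up to an error $O(m)$. By Gronwall's inequality, $w$ differs by $O(m)$ from its value along the singular arc through the initial point. That value is analytic and not identically zero, by Lemma 1(b) and the relation $\dot S_1=-4Q_2$ on the arc. Thus, for some $b\ne0$ and $k\ge1$,

$$w=bkt^{k-1}+O(t^k+m(t)),\qquad g=bt^k+O(t^{k+1}+tm(t)).\tag{17}$$

If $\dot\chi(t)\ge0$, then $m(t)\le2\int_0^t\max(g,0)$. Hence

$$m(t)\le Ct^{k+1}\quad\text{whenever }\dot\chi(t)\ge0.\tag{18}$$

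*Step 2: Choice of a maximum.* Let $\tau$ maximize $\zeta$ between $0$ and a small zero of $\phi$. By (16) and (15), we have $\zeta(\tau)>0$, $\dot\zeta(\tau)=0$, and $\chi(\tau)\le0$. Let $\rho\ge\tau$ be the first time with $\dot\chi(\rho)\ge0$. By (15) and Rolle's theorem, zeros of $\dot\chi$ accumulate at $0$, so $\rho$ exists and can be made arbitrarily small.

We show that $\rho\le C\tau$. Assume that $\rho\ge2\tau$. On $(\tau,\rho)$ we have $\chi<0$, so $\zeta$ strictly decreases. Also $\phi(\rho)\ge0$, since otherwise $\dot\chi$ would be decreasing just before $\rho$. Thus $\phi>0$ and $u$ is constant on $(\tau,\rho)$. There (17) and (18) give

$$\phi^{(4)}=g-4u\ddot\phi=bt^k+O(\rho^{k+1}).$$

A fourth finite difference on $[\rho/2,\rho]$ now yields

$$C^{-1}\rho^{k+4}\le\max_{[\rho/2,\rho]}\phi\le2\phi(\tau)\le C\tau^3m(\rho)\le C\tau^3\rho^{k+1}.$$

Hence $\rho\le C\tau$, and so $m(\tau)\le C\tau^{k+1}$.

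*Step 3: The contradiction.* If $b<0$, then $\ddot\chi\le g$ and (17) give $\int_0^\tau h\chi<0$, contrary to $\dot\zeta(\tau)=0$. Thus $b>0$.

Let $\Phi=\max_{[0,\tau]}|\phi|$. By (16), $\Phi=(1+O(\tau^2))\phi(\tau)\le C\tau^{k+4}$. Since $\dot\phi(\tau)=O(\tau\Phi)$, the definition of $E$ gives

$$E(\tau)\ge b\tau^k\Phi-C\tau^{k+1}\Phi.$$

On the other hand, $\dot E=w\phi$ gives

$$E(\tau)\le b\tau^k\Phi-bk\int_0^\tau t^{k-1}(\Phi-\phi)\,dt+C\tau^{k+1}\Phi.$$

Therefore

$$\int_{\tau/2}^\tau(\Phi-\phi)\,dt\le C\tau^2\Phi.\tag{19}$$

On each component of $\{\phi>0\}\cap(\tau/2,\tau)$ we have $\phi^{(4)}\ge C^{-1}\tau^k$. If $\phi$ vanishes at an endpoint of the component, Simpson's rule bounds its mean there by $5\Phi/6$. Otherwise the component is the whole interval, and Simpson's remainder bounds the mean by $\Phi-C^{-1}\tau^{k+4}\le(1-C^{-1})\Phi$. In either case the integral in (19) is at least $C^{-1}\tau\Phi$. This is a contradiction for small $\tau$. ∎

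## Appendix B: Proof of Lemma 7

Let $b_L=\frac12\mathbf 1_{[-L,L]}$, whose Fourier transform is $\sin(\kappa L)/\kappa$. Solve $\ddot y+\kappa^2y=Vy$, with $y(0)=0$ and $\dot y(0)=1$, by iteration. This expresses $y(\pi)$ as the Fourier transform of $b_\pi+\sum_{j\ge1}N_j$, where

$$N_j=\int_{0<t_1<\dots<t_j<\pi}V(t_1)\cdots V(t_j)\;b_{t_1}*b_{t_2-t_1}*\dots*b_{\pi-t_j}\,dt_1\cdots dt_j.$$

Define $\bar N_j$ likewise. Equality of the spectra gives $\sum N_j=\sum\bar N_j$ and, by (13), $\|V\|_1=\|\bar V\|_1\le\epsilon$.

Each convolution is even and nonincreasing on $[0,\infty)$. For $\bar V$, each is constant on $[0,\pi/2-2\epsilon]$, because its last factor has $L\ge3\pi/4-\epsilon$. However, if $t_1\in J$ and $t_2\in\pi-J$, the convolution in $N_2$ is close to $b_{\pi/4}*b_{\pi/2}*b_{\pi/4}$, which is strictly smaller at $1$ than at $0$. Since $V\ge0$, it must vanish almost everywhere on $J$ or on $\pi-J$. After reflection, assume the latter.

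On $(0,\pi)$,

$$N_1''(x)=-\tfrac18\Big[V\Big(\frac{\pi-x}2\Big)+V\Big(\frac{\pi+x}2\Big)\Big].$$

The difference $V-\bar V$ vanishes on $\pi-J$ and is nonnegative outside $J$. No cancellation occurs between reflected points, so $\|N_1''-\bar N_1''\|_{L^1(0,\pi)}=\frac14\|V-\bar V\|_1$.

Each $b_L$ has total variation one and integral $L\le\pi$. For $j\ge2$, the measure $N_j''-\bar N_j''$ therefore has norm at most $(\pi\epsilon)^{j-1}\|V-\bar V\|_1/(j-1)!$. Summing gives

$$\tfrac14\|V-\bar V\|_1\le(e^{\pi\epsilon}-1)\|V-\bar V\|_1.$$

Hence $V=\bar V$ for small $\epsilon$. ∎
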